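\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[breaklinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\logit}{\operatorname{logit}}

\title{Parents, Children or Siblings of Missing Controls:\\ Limits of the Family-Supplemented Design\\ without Hardy-Weinberg Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The family-supplemented design corrects participation bias by genotyping relatives of the subjects who could not be genotyped. Wang et al.\ \cite{wang} obtained root-$N$ inference for this design under Hardy-Weinberg equilibrium and a logistic missingness model. We determine what is possible when both assumptions are removed. We consider a rare disease with fully genotyped cases. A control's participation depends on the family's genotypes only through the control's own, and the designated relatives are always available. For any known transmission law, data on both parents of each missing control separate two populations at least as well, in Hellinger distance, as complete genotyping would. We then find minimax rates for the odds ratio of a high polygenic score. Here we assume the infinitesimal model with known segregation variance, data on scores only, an exponential moment bound, and participation probabilities in a fixed subinterval of $(0,1)$. The rate is $N^{-1/2}$ with both parents, $N^{-k/(2k+8)+o(1)}$ with a spouse and $k$ children, and $\exp\{-(a+o(1))\sqrt{k\log N}\}$ with $k$ siblings, for an explicit constant $a$. Thus no fixed number of siblings yields any polynomial rate. The obstruction is the presence of complex zeros in the probability of non-participation given the parents.

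\bigskip
\noindent{\bf Keywords:} Participation bias, Non-ignorable missingness, Family-supplemented design, Polygenic score, Minimax lower bound, Deconvolution.
\end{abstract}

\section{Introduction}
When the chance of being genotyped depends on the genotype, the participants in a case-control study give a distorted picture of the genetic association. The problem has received growing attention \cite{barry}, and there is direct evidence that participation has a genetic component \cite{bk,song}. Chen, Weinberg and Chen \cite{chen} proposed genotyping family members of the missing subjects. Wang et al.\ \cite{wang} extended this family-supplemented design to missing controls and to covariates, and derived root-$N$ asymptotic normality for a single-nucleotide polymorphism (SNP). Their simulations use a spouse and a child. Their application, in which all cases but only 38\% of controls were genotyped, uses parents. They suggest that various relatives can serve as proxies, and recommend those of first degree.

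Their method needs a parametric missingness model. It also needs Hardy-Weinberg equilibrium (HWE), which supplies the distribution of a missing genotype given the relatives. HWE fails under population stratification and assortative mating, and the departures accumulate when many SNPs are combined in a polygenic score. It is therefore natural to ask how much of the root-$N$ conclusion follows from the laws of transmission alone.

Existing theory does not answer this question. Shadow variable methods allow a nonparametric missingness mechanism, under a completeness or representer condition \cite{dh,lmt}; see \cite{buecker} for the effect of a weak shadow variable. They use the joint distribution of proxy and outcome among respondents. In the family-supplemented design, proxy and genotype are never seen in the same family. Methods based on allele sharing \cite{bk,song} use pairs of participating relatives. The closest statistical results that we know are those of Vardi \cite{vardi} and van der Vaart \cite{vdv94}, who estimate a distribution from a direct sample together with an indirect one. In our terms this is the parental design with constant participation probability, in which there is no participation bias.

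In this work we leave both the distribution of parental genotypes and the participation function nonparametric, with missingness confined to controls. We first prove that both parents always identify the genotype distribution when the transmission law is known. For one SNP this gives root-$N$ estimation with neither HWE nor a missingness model. We then consider a polygenic score under the infinitesimal model \cite{bev}, with bounded exponential moments and participation probabilities bounded away from 0 and 1. The target is the odds ratio for exceeding a threshold, a common way of reporting polygenic risk \cite{khera}. Parents, children and siblings are all first-degree relatives, but their scores lead to three different minimax rates: root-$N$, a smaller power of $N$, and a rate slower than every power of $N$. For siblings we find the exact constant in the exponent. We also show that, for all but a discrete set of thresholds, the failure of polynomial rates occurs arbitrarily close to an equilibrium population.

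The rate for children is the familiar one for Gaussian deconvolution of a Gaussian-smooth density \cite{pv}, and the contrast between parents and children resembles that between Berkson and classical errors \cite{delaigle}. The sibling rate is the main finding. Rates of the form $\exp(-C\sqrt{\log N})$ are known in Gaussian deconvolution for densities that are analytic only in a strip \cite{bt}. Our score density is a Gaussian mixture, for which that theory would suggest a polynomial rate. Here the strip is created by the non-ignorable missingness.

Section~\ref{methods} gives the model, the theorems and the estimators. Section~\ref{results} evaluates the sibling exponent and gives a single-SNP example, and Section~\ref{discussion} discusses the scope of the results. The longer proofs are in the supplementary material at the end of the paper.

\section{Methods}\label{methods}
\subsection{Framework and Notation}
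We sample $N$ cases ($Y=1$) and $N$ controls ($Y=0$) independently. All cases are genotyped, and no association model is imposed. For a control, let $G$ be the genotype or score, and let $M$ describe the two parents. The distribution $\mu$ of $M$ is unknown, as are the mating-type frequencies in log-linear analyses of triads \cite{wwl}. Given $M=m$, $G$ has a known density $q(g\mid m)$ with respect to a $\sigma$-finite measure. Using the transmission law among controls is a rare disease approximation, which we treat as exact. Let $f(g)=\int q(g\mid m)\,d\mu(m)$.

Let $R=1$ if the control is genotyped. We observe $G$ when $R=1$, and the designated relatives when $R=0$. As in \cite{wang}, these relatives are always available, and $R$ is independent of the family's genotypes given $G$. Write
\begin{gather*}
p(g)=\Pr(R=1\mid G=g),\qquad Kt(m)=\E\{t(G)\mid M=m\},\qquad \bar h(g)=\E\{h(M)\mid G=g\},\\
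u(m)=\Pr(R=0\mid M=m)=1-Kp(m).
\end{gather*}
The function $p$ is only assumed to be measurable. We write $P$ for the distribution of one control's observed data. Primes denote a second parameter value $(\mu',p')$ and never a derivative.

\subsection{Identification from Parents}
In the parental design we observe $M$ when $R=0$. Let $H$ be the Hellinger distance, $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{Theorem}\label{thm:hell}
In the parental design, for any transmission law, any $\mu,\mu'$, and any participation functions $p,p'$ with values in $[0,1]$,
\[
H(f,f')\le H(P,P').
\]
In particular, $f$ is identified.
\end{Theorem}

\begin{proof}
Put $s=(p+p')/2$. Then $\sqrt{pp'}\le s$ and $\sqrt{uu'}\le K(1-s)$. By the Cauchy-Schwarz inequality, $\int q(g\mid m)\sqrt{d\mu\,d\mu'}\le\sqrt{f(g)f'(g)}$. Hence
\[
\int\sqrt{dP\,dP'}=\int\sqrt{pp'ff'}+\int\sqrt{uu'}\sqrt{d\mu\,d\mu'}
\le\int s\sqrt{ff'}+\int(1-s)\sqrt{ff'}=\int\sqrt{ff'}.\qedhere
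\]
\end{proof}

Equality holds under full participation. For one di-allelic SNP, the data on controls form a table with nine cells: three genotypes of participants and six mating types of non-participants. Let $P_N$ be the empirical distribution.

\begin{Corollary}\label{cor:snp}
For one SNP in the parental design, let $(\hat\mu,\hat p)$ minimize $H(P_N,\hat P)$. Then $\E H^2(\hat f,f)\le 32/N$ for all $\mu$ and $p$. The plug-in genotype odds ratios are therefore root-$N$ consistent whenever each genotype has positive frequency in cases and in controls.
\end{Corollary}

\begin{proof}
We have $H(\hat f,f)\le H(\hat P,P)\le2H(P_N,P)$ and $\E H^2(P_N,P)\le\E\chi^2(P_N,P)\le8/N$.
\end{proof}

\subsection{Three Designs for a Polygenic Score}\label{designs}
Now let $G$ be a polygenic score and $M$ the average of the parents' scores. In the infinitesimal model, a child's score is normal around the mid-parent value, although the population distribution need not be normal \cite{bev}. We take the segregation variance to be known and scale it to one, so that
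\[
G=M+Z,\qquad Z\sim N(0,1)\text{ independent of }M.
\]
Fix an integer $k\ge1$, and let $Z_1,\dots,Z_k$ be further independent standard normal segregation terms, with average $\bar Z$. When $R=0$, we observe one of the following.
\begin{itemize}
\item \emph{Both parents:} the value $M$.
\item \emph{A spouse and $k$ children:} the scores $G^s$ and $(G+G^s)/2+Z_j$, $j\le k$. The spouse's score may depend arbitrarily on $(M,G)$. Twice the children's average minus $G^s$ equals $W=G+2\bar Z$.
\item \emph{$k$ siblings:} the scores $M+Z_j$, $j\le k$. Their average $W=M+\bar Z$ is sufficient.
\end{itemize}

For a fixed threshold $g_0$, put $t(g)=I(g>g_0)$. The log odds ratio of interest is
\[
\beta=\logit\theta_1-\logit\theta,\qquad \theta_1=\Pr(G>g_0\mid Y=1),\qquad\theta=\int tf .
\]
The case distribution is arbitrary, subject to $\epsilon_0\le\theta_1\le1-\epsilon_0$ for a fixed $\epsilon_0\in(0,1/2)$. For controls, fix $B>1$ and $0<p_L<p_U<1$, and let
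\[
\mathcal P=\Big\{(\mu,p):\ \int e^{|m|}\,d\mu(m)\le B,\quad p_L\le p\le p_U\Big\}.
\]
The minimax risk $r_N$ of a design is the infimum, over all estimators, of the supremum of $\E|\hat\beta-\beta|$ over these distributions.

\subsection{Asymptotic Properties}
Let $a$ be the positive solution of
\begin{equation}\label{eq:a}
e^{a^2/2}\,\E|\cos(aZ)|=\frac{2-p_L-p_U}{p_U-p_L}.
\end{equation}
Lemma~\ref{lem:zeros} shows that it exists and is unique.

\begin{Theorem}\label{thm:rates}
In the model of Section~\ref{designs}, with $k$ fixed and $N\to\infty$:
\begin{enumerate}
\item[(a)] with both parents, $r_N\asymp N^{-1/2}$;
\item[(b)] with a spouse and $k$ children, $r_N=N^{-k/(2k+8)+o(1)}$;
\item[(c)] with $k$ siblings, $r_N=\exp\{-(a+o(1))\sqrt{k\log N}\}$.
\end{enumerate}
\end{Theorem}

The slow rate for siblings does not require an unusual population or an oscillating participation function. Under random mating and linkage equilibrium, $\mu$ is normal in the infinitesimal limit. The next result applies arbitrarily close to that case.

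\begin{Theorem}\label{thm:local}
Let $\mu_0$ be a non-degenerate normal distribution. Let $p_0$ take values in a compact subinterval of $(0,1)$, have limits at $\pm\infty$, and not be almost everywhere constant. For every $g_0$ outside a discrete set, every $k$ and every $\epsilon>0$, there is a constant $C$ such that the minimax risk of the $k$-sibling design over
\[
\{(\mu,p):\ |d\mu/d\mu_0-1|\le\epsilon,\ |p-p_0|\le\epsilon\}
\]
is at least $\exp(-C\sqrt{\log N})$ for all large $N$.
\end{Theorem}

The idea behind the proofs is as follows. Define an operator on $L^2(\mu)$ by
\begin{equation}\label{eq:A}
Ah=uh+K(p\bar h).
\end{equation}
It has a bounded inverse. If $A\psi=Kt$, then $R\bar\psi(G)+(1-R)\psi(M)$ has mean $\theta$, and this mean is insensitive to small errors in $(\mu,p)$. Parents reveal $M$, so this estimating function can be evaluated. Siblings reveal $M$ with Gaussian noise, and the difficulty of removing the noise depends on how far
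\[
\psi=K(t-p\bar\psi)/u
\]
extends into the complex plane. Numerator and denominator are entire, but $u$ has complex zeros whenever $p$ is not almost everywhere constant. The number $a$ is the smallest possible distance from such a zero to the real line.

\subsection{Approach Implementation}
The upper bounds are attained by the following estimators of $\theta$. Each is truncated to the range of $\theta$ over $\mathcal P$ and combined with the similarly truncated sample proportion among cases.
\begin{enumerate}
\item With parents, fit $(\mu,p)$ on half of the controls by a minimum chi-square criterion. Solve $A\psi=Kt$ approximately by $O(\log N)$ steps of the iteration $\psi\leftarrow\psi+Kt-A\psi$. Average $R\bar\psi(G)+(1-R)\psi(M)$ over the other half.
\item With children, estimate the characteristic function of $G$ without bias, and invert it up to a cutoff frequency.
\item With siblings, fit $(\mu,p)$ to the empirical characteristic functions of participants and non-participants, and report the fitted $\theta$.
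\end{enumerate}
The exact definitions are in the supplementary material. We make no claim about the computational cost of the fitting steps.

\section{Results}\label{results}
\subsection{Size of the Sibling Exponent}
Table~\ref{tab} gives solutions of (\ref{eq:a}), obtained from the series
\[
\E|\cos(aZ)|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}e^{-2j^2a^2}}{4j^2-1}.
\]
A wider range of participation probabilities gives a smaller $a$ and a slower rate. The leading term $\exp(-a\sqrt{k\log N})$ exceeds $N^{-1/2}$ once $\log N>4a^2k$. For $k=1$, it exceeds the children's rate $N^{-1/10}$ only when $\log N>100a^2$. These comparisons ignore the $o(1)$ terms, and the ordering of children and siblings should not be read as a recommendation for realistic sample sizes.

\begin{table}[ht]
\centering
\caption{The constant $a$ in Theorem~\ref{thm:rates}(c).}\label{tab}
\begin{tabular}{ccc}
\toprule
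$[p_L,p_U]$ & $a$ & $4a^2$\\
\midrule
$[0.05,0.95]$ & 0.95 & 3.6\\
$[0.10,0.90]$ & 1.11 & 5.0\\
$[0.20,0.60]$ & 1.76 & 12.4\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Single-SNP Example}
Corollary~\ref{cor:snp} has no analogue for one sibling. Take a randomly mating population with $f=(1,2,1)/4$ and $p=(1/4,1/2,3/4)$. The cell probabilities are $(2,8,6)/32$ for participants and $(5,8,3)/32$ for siblings of non-participants. Now take a population in which all parents are homozygous, so that siblings have equal genotypes, with $f'=(7,16,9)/32$ and $p'=(2/7,1/2,2/3)$. All six cell probabilities are unchanged. If the cases have frequencies $(1,2,1)/4$, the odds ratio for $G=2$ against $G=0$ is $1$ in the first population and $7/9$ in the second.

\section{Discussion}\label{discussion}
When only controls are missing, root-$N$ estimation in the family-supplemented design survives the removal of both HWE and the missingness model, provided that both parents are available. This holds for one SNP and for a threshold of a polygenic score. For the score, children and siblings cannot give the same guarantee with any estimator. The degree of relationship therefore does not determine the value of a proxy. In particular, $k$ siblings measure $M$ with variance $1/k$, yet no fixed $k$ recovers even a polynomial rate.

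Several restrictions should be kept in mind. The polygenic results use the infinitesimal model and the relatives' scores. We have not analyzed the extra information in their full genotypes. The association is left unrestricted, and a parametric association model could permit faster rates. The lower bounds remain valid if the model is enlarged to allow missing cases or an unknown segregation variance, but the upper bounds are not proved in those settings. A covariate with finitely many levels can be handled within strata if the assumptions hold in each stratum. Families with only one available parent, which are common in the application in \cite{wang}, are not covered.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Throughout, $N$ is large, and $C$ denotes a positive constant that is free of $N$ and may change from line to line. In upper bounds it is uniform over $\mathcal P$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and $\phi=\phi_1$.

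Every $\mu$ in $\mathcal P$ gives mass at least $1/2$ to $\{|m|\le\log 2B\}$. Thus $\theta$ is bounded away from 0 and 1, and for the upper bounds it suffices to estimate $\theta$. The lower bound in Theorem~\ref{thm:rates}(a) is the usual one for the binomial proportion $\theta_1$.

\subsection{Preliminaries}
Since $|\phi(x+iy)|=e^{y^2/2}\phi(x)$, the function $Ks(z)=\int s(g)\phi(g-z)\,dg$ is entire for bounded $s$, with $K1=1$ and
\begin{equation}\label{eq:strip}
|Ks(x+iy)|\le e^{y^2/2}K|s|(x).
\end{equation}

\begin{Lemma}\label{lem:zeros}
Equation (\ref{eq:a}) has a unique positive solution $a$.
\begin{enumerate}
\item[(i)] If $0<y<a$, then $\re u$ is bounded below by a positive constant on $\{|\im z|\le y\}$, uniformly over $p_L\le p\le p_U$.
\item[(ii)] If $y>a$, then $u(iy)=0$ for some $p$ that takes values in a compact subinterval of $(p_L,p_U)$ and is constant outside a bounded set.
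\end{enumerate}
\end{Lemma}

\begin{proof}
Let $F(y)=\int|\re\phi(x+iy)|\,dx=e^{y^2/2}\E|\cos(yZ)|$. The function $F(\im z)=\int|\re\phi(x+z)|\,dx$ is subharmonic, so $F$ is convex. We have $F(0)=1$. For $y\neq0$, $F(y)>1$, because $\re\phi(x+iy)$ integrates to one and changes sign. Hence $F$ increases strictly from 1 to $\infty$ on $[0,\infty)$. The right side of (\ref{eq:a}) exceeds one, which proves the first claim.

Write $1-p=u_0+\delta s$, where $u_0=1-(p_L+p_U)/2$, $\delta=(p_U-p_L)/2$ and $|s|\le1$. Then $\delta F(a)=u_0$, and $\re u\ge u_0-\delta F(y)$ on the strip. This gives (i). For (ii), take $s(g)=-b\,\mathrm{sign}(\cos yg)\,I(|g|\le\ell)$. As $s$ is even,
\[
u(iy)=u_0-b\delta\int_{-\ell}^{\ell}|\re\phi(g-iy)|\,dg .
\]
For large $\ell$ this vanishes at some $b\in(0,1)$.
\end{proof}

The maps $K:L^2(f)\to L^2(\mu)$ and $h\mapsto\bar h$ are adjoint contractions. So the operator $A$ in (\ref{eq:A}) is self-adjoint, with $\int hAh\,d\mu=\int uh^2\,d\mu+\int p\bar h^2f$. By Jensen's inequality the last term is at most $\int(1-u)h^2\,d\mu$. Therefore
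\begin{equation}\label{eq:spec}
(1-\sup p)\,\mathrm{Id}\le A\le \mathrm{Id},\qquad A1=1 .
\end{equation}

For two points of $\mathcal P$, let a tilde denote a sum, as in $\tilde f=f+f'$ and $\tilde\mu=\mu+\mu'$. Define
\begin{gather*}
e_1=p'f'-pf,\qquad e_0=u'\mu'-u\mu,\qquad b_1=(f'-f)/\tilde f,\qquad b_0=(u'-u)/\tilde u,\\
D^2=\int b_1^2\tilde f+\int b_0^2\,d\tilde\mu .
\end{gather*}
Note that $|b_0|,|b_1|\le1$ on $\RR$, that $|\theta'-\theta|\le\sqrt2D$, and that
\begin{equation}\label{eq:split}
2e_1=\tilde p\,(f'-f)+(p'-p)\tilde f,\qquad 2e_0=\tilde u\,(\mu'-\mu)+(u'-u)\tilde\mu .
\end{equation}

\begin{Lemma}\label{lem:energy}
$D^2\le C\big(\int b_1e_1+\int b_0\,de_0\big)$.
\end{Lemma}

\begin{proof}
By (\ref{eq:split}), twice the expression in parentheses equals
\[
\int\tilde p\,b_1^2\tilde f+\int\tilde u\,b_0^2\,d\tilde\mu+\int(p'-p)(f'-f)+\int(u'-u)\,d(\mu'-\mu).
\]
The last two terms cancel, since $u'-u=-K(p'-p)$. Finally, $\tilde p\ge2p_L$ and $\tilde u\ge2(1-p_U)$.
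\end{proof}

The test functions $b_0$ and $b_1$ are analytic, however rough $p$ and $p'$ may be. This is why the participation function needs no smoothness.

\subsection{Upper Bound for Parents}
We use a one-step correction with sample splitting, a standard device \cite[Chapter 25]{vdv98}. Write $v=(v_1,v_0)$ for the function $Rv_1(G)+(1-R)v_0(M)$. Then
\[
(P'-P)v=\int v_1e_1+\int v_0\,de_0,\qquad \|v\|^2:=(P+P')v^2\le\int v_1^2\tilde f+\int v_0^2\,d\tilde\mu .
\]

\paragraph{Step 1: analytic bounds.}
Let $T=4\log N$ and $\Omega=\{|\re z|\le T+1,\ |\im z|\le1/(2T)\}$. For a function on $\RR$ with an analytic extension to $\Omega$, let $\|\cdot\|_\Omega$ be its supremum norm on $\RR\cup\Omega$. For a pair, take the larger of the two norms.

We claim that $\re f(x+iy)\ge f(x)/4$ on $\Omega$. Indeed, $\cos\{y(x-m)\}\ge1/2$ when $|x-m|\le2T$, so
\[
e^{-y^2/2}\re f(x+iy)=\int\phi(x-m)\cos\{y(x-m)\}\,d\mu(m)\ge\tfrac12f(x)-\tfrac32\phi(2T).
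\]
The claim follows because $f(x)\ge\phi(T+1+\log2B)/2$. Together with (\ref{eq:strip}) and Lemma~\ref{lem:zeros}(i), it gives
\begin{equation}\label{eq:omega}
\|Ks\|_\Omega\le\tfrac32\|s\|_\infty,\qquad\|\bar h\|_\Omega\le C\|h\|_\infty,\qquad\|b_0\|_\Omega+\|b_1\|_\Omega+\|1/u\|_\Omega\le C .
\end{equation}

\paragraph{Step 2: a preliminary fit.}
Divide $[-T,T]$ into $\lceil4T^2\rceil$ equal intervals. Let $V$ be the space of pairs whose components vanish outside $[-T,T]$ and are polynomials of degree at most $\lceil T\rceil$ on each interval. Then $\dim V\le C\log^3N$. By Cauchy's estimates, Taylor expansion at the midpoints approximates $v$ on $[-T,T]$ within $2^{-T}\|v\|_\Omega\le N^{-2}\|v\|_\Omega$. Also, $|G|$ and $|M|$ exceed $T$ with probability at most $CN^{-4}$. So there is $v^*\in V$ with $\|v^*\|_\infty\le2\|v\|_\Omega$ and $\|v-v^*\|\le CN^{-2}\|v\|_\Omega$.

Let $P_N$ be the empirical distribution of the first half of the controls, and put
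\[
\chi(Q)=\sup_{0\ne v\in V}\frac{|(P_N-Q)v|}{(Qv^2)^{1/2}+N^{-2}\|v\|_\infty}.
\]
Choose $(\mu',p')\in\mathcal P$ to minimize $\chi(P')$ within $N^{-1/2}$. The criterion is continuous in finitely many moments of $Q$, so the choice can be made measurably from a countable set. Let $\chi=\chi(P)+N^{-1/2}$. Expanding in an $L^2(P)$-orthonormal basis of $V$ gives
\begin{equation}\label{eq:chi}
\E\chi^2\le C(\log N)^3/N .
\end{equation}
The event $\chi>1$ has probability $o(N^{-1/2})$ and the final estimator is truncated, so we may assume $\chi\le1$. Apply the bounds $\chi(P),\chi(P')\le\chi$ to $v^*$, and use $N^{-2}\le\chi^2$. This gives, for all $v$ simultaneously,
\begin{equation}\label{eq:dev}
|(P'-P)v|\le2\chi\|v\|+C\chi^2\|v\|_\Omega .
\end{equation}
With $v=(b_1,b_0)$, Lemma~\ref{lem:energy} yields $D^2\le C(\chi D+\chi^2)$, so $D\le C\chi$. Since $\mu'-\mu=\{e_0-(u'-u)\mu'\}/u$, taking $v=(0,h/u)$ also gives
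\begin{equation}\label{eq:mu}
\Big|\int h\,d(\mu'-\mu)\Big|\le C\chi\|h\|_{L^2(\tilde\mu)}+C\chi^2\|h\|_\Omega .
\end{equation}

\paragraph{Step 3: the correction.}
In this step, bars denote conditional means under $\mu'$, and $A'$ is the operator (\ref{eq:A}) for $(\mu',p')$. Put $n=\lceil(\log N)/20\rceil$ and
\[
\psi=\sum_{j=0}^{n-1}(\mathrm{Id}-A')^jKt,\qquad\rho=(\mathrm{Id}-A')^nKt=Kt-A'\psi .
\]
The estimator $\hat\theta$ is the average of $w=(\bar\psi,\psi)$ over the second half of the controls.

By (\ref{eq:spec}), $\|\psi\|_{L^2(\mu')}\le C$, $\|\rho\|_{L^2(\mu')}\le p_U^n$ and $\int\rho\,d\mu'=0$. Since $(\mathrm{Id}-A')h=(Kp')h-K(p'\bar h)$, each application of $\mathrm{Id}-A'$ multiplies $\|\cdot\|_\Omega$ by at most 3, by (\ref{eq:omega}). Thus $\psi$, $\bar\psi$ and $\rho$ have $\Omega$-norm at most $L=CN^{0.06}$.

We have $\theta=\int(A'\psi+\rho)\,d\mu=\int u'\psi\,d\mu+\int p'\bar\psi f+\int\rho\,d\mu$. Also $\int(p'-p)\bar\psi f'+\int(u'-u)\psi\,d\mu'=0$, by adjointness. The conditional bias is therefore
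\[
Pw-\theta=\int\bar\psi\,(p'-p)(f'-f)+\int\psi\,(u'-u)\,d(\mu'-\mu)+\int\rho\,d(\mu'-\mu).
\]
By (\ref{eq:split}), the first two terms add up to
\[
2(P'-P)(\bar\psi b_1,\psi b_0)-\int\bar\psi\,\tilde p\,b_1^2\tilde f-\int\psi\,\tilde u\,b_0^2\,d\tilde\mu ,
\]
which is $O(L\chi^2)$ by (\ref{eq:dev}). Applying (\ref{eq:mu}) to $\rho^2$ gives $\|\rho\|^2_{L^2(\tilde\mu)}\le2p_U^{2n}+CL^2\chi$. Applying it next to $\rho$ gives
\[
|Pw-\theta|\le C(p_U^n\chi+L\chi^{3/2}).
\]
By (\ref{eq:chi}), the right side has expectation $o(N^{-1/2})$. For the variance, (\ref{eq:dev}) gives $Pw^2\le P'w^2+CL^2\chi\le C+CL^2\chi$, which has bounded expectation. Hence the truncated estimator has risk at most $CN^{-1/2}$. This proves Theorem~\ref{thm:rates}(a).\qed

\subsection{Upper Bound for Children}
Let $\tau^2=4/k$. The inversion formula \cite{gp} states that
\[
\theta=\frac12+\frac1\pi\int_0^\infty\frac{\E\sin\{\omega(G-g_0)\}}{\omega}\,d\omega .
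\]
Let $\hat\theta$ be the sample average of
\[
\frac12+\frac1\pi\int_0^\xi\Big[R\sin\{\omega(G-g_0)\}+(1-R)e^{\tau^2\omega^2/2}\sin\{\omega(W-g_0)\}\Big]\frac{d\omega}{\omega}.
\]
Given $(G,R)$, the bracket has mean $\sin\{\omega(G-g_0)\}$. Since $|\E e^{i\omega G}|\le e^{-\omega^2/2}$, the bias is at most $Ce^{-\xi^2/2}$ for $\xi\ge1$. By the second mean value theorem and the boundedness of the sine integral, each summand is bounded by $Ce^{\tau^2\xi^2/2}$. The choice $\xi^2=(\log N)/(1+\tau^2)$ gives risk at most $CN^{-1/(2+2\tau^2)}=CN^{-k/(2k+8)}$.\qed

\subsection{Upper Bound for Siblings}
Let $\tau^2=1/k$. For an observed-data distribution, put $\Gamma_1(\omega)=\E(Re^{i\omega G})$ and $\Gamma_0(\omega)=\E\{(1-R)e^{i\omega W}\}$. Define
\[
d(P,P')=\int\frac{|\Gamma_1-\Gamma_1'|+|\Gamma_0-\Gamma_0'|}{1+\omega^2}\,d\omega .
\]
Let $P_N$ be the empirical distribution of all controls. Choose $(\mu',p')$ from a countable $d$-dense subset of $\mathcal P$ to minimize $d(P_N,P')$ within $N^{-1/2}$, and set $\hat\theta=\theta'$. Then $\E\,d(P,P')\le CN^{-1/2}$.

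Fix $y\in(0,a)$ and $\eta\in(0,1/4)$. Outside an event of probability $O(N^{-\eta})$, we have $d(P,P')\le N^{-1/2+\eta}$. We show that this implies
\begin{equation}\label{eq:goal}
|\theta'-\theta|\le Ce^{-yn},\qquad n=\Big\lfloor\frac{\sqrt{(1-4\eta)\log N}}{(1+2\eta)\tau}\Big\rfloor .
\end{equation}
Letting $y\uparrow a$ and $\eta\downarrow0$ then proves the upper bound. Call a quantity \emph{negligible} if it is bounded by a constant times a negative power of $N$. Such a quantity is $o(e^{-2yn})$. We shall twice use the inequality
\begin{equation}\label{eq:L1}
\|h\|_1\le2X\|h\|_\infty+X^{-1}\int|xh(x)|\,dx\qquad(X>0).
\end{equation}

\paragraph{Step 1: smoothing.}
Let $s=N^{-1/16}$. Fourier inversion gives $\|e_1*\phi_s\|_\infty\le Cs^{-2}d(P,P')\le CN^{-1/8}$. So $\|e_1*\phi_s\|_1$ is negligible by (\ref{eq:L1}). Translating $\phi$, and hence $f$, by $x$ changes it by at most $|x|$ in $L^1$. Consequently
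\[
\|(p*\phi_s)f-(pf)*\phi_s\|_1\le s,\qquad\|K(p*\phi_s)-Kp\|_\infty\le s,
\]
and likewise for $(\mu',p')$.

From now on, replace $p$ and $p'$ by $p*\phi_s$ and $p'*\phi_s$. Both parameter points stay in $\mathcal P$, and $\theta,\theta'$ do not change. The new $e_1$ has negligible $L^1$ norm. The new $e_0$ differs from the original one, which we call $e_0^\circ$, by a measure of negligible total variation.

Let $J^2=\int(p'-p)^2\tilde f$. Multiply the first identity in (\ref{eq:split}) by $p'-p$ and integrate. This gives $J^2\le2\|e_1\|_1+2JD$, so $J\le2D$ up to a negligible term.

\paragraph{Step 2: approximating $b_0$ by a band-limited function.}
We use a local form of the classical approximation of functions analytic in a strip. Put
\[
w(z)=\Big(\frac{\sin\eta z}{\eta z}\Big)^n,\qquad\kappa(x)=\frac{\sin\{(1+\eta)nx\}}{\pi x}\,w(x).
\]
The Fourier transform of $\kappa$ is the indicator of $[-(1+\eta)n,(1+\eta)n]$ convolved with a probability density on $[-\eta n,\eta n]$. So it lies in $[0,1]$ and vanishes for $|\omega|>\Xi:=(1+2\eta)n$. Also,
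\[
\int(1+|x|)|\kappa(x)|\,dx\le Cn,\qquad|w(x\pm iy)|\le e^{\eta yn}\min\{1,(\eta|x|)^{-n}\}.
\]
By Lemma~\ref{lem:zeros}(i) and (\ref{eq:strip}), $b_0$ is analytic on $|\im z|\le y$, with $|b_0(z)|\le CK|p'-p|(\re z)$.

In the integral $\kappa*b_0(m)=\int b_0(m+x)\kappa(x)\,dx$, move the contour to $\im z=-y$. Split the sine into two exponentials, and move the term containing $e^{i(1+\eta)nz}$ to $\im z=y$. The pole at zero contributes $b_0(m)$. Hence
\[
|\kappa*b_0(m)-b_0(m)|\le Ce^{-yn}\int K|p'-p|(m+x)\,\min\{1,(\eta|x|)^{-n}\}\,dx .
\]
The region $|x|>e^y/\eta$ contributes at most $Ce^{-yn}$ to the last integral. On the remaining bounded region, use the Cauchy-Schwarz bound
\[
K|p'-p|(m+x)\le e^{x^2/2}\big[K\{(p'-p)^2\}(m)\big]^{1/2}.
\]
The $\tilde\mu$-integral of the right side is at most $CJ$. As $|e_0|\le\tilde\mu$, we obtain
\begin{equation}\label{eq:approx}
\Big|\int(b_0-\kappa*b_0)\,de_0\Big|\le Ce^{-yn}(J+e^{-yn}).
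\end{equation}

\paragraph{Step 3: conclusion.}
The Fourier transform of $e_0^\circ$ is $e^{\tau^2\omega^2/2}(\Gamma_0'-\Gamma_0)$, and $e^{\tau^2\Xi^2/2}\le N^{1/2-2\eta}$. Therefore $\|\kappa*e_0^\circ\|_\infty\le Cn^2N^{-\eta}$. Also $\int|x|\,|\kappa*e_0^\circ|\,dx\le Cn$. By (\ref{eq:L1}) and Step 1, $\|\kappa*e_0\|_1$ is negligible. Since $\kappa$ is even and $|b_0|\le1$, so is $\int\kappa*b_0\,de_0$. The term $\int b_1e_1$ is negligible too. Lemma~\ref{lem:energy} and (\ref{eq:approx}) now give
\[
D^2\le Ce^{-yn}(D+e^{-yn}).
\]
Thus $D\le Ce^{-yn}$, which proves (\ref{eq:goal}).\qed

\subsection{Pairs of Populations with Identical Participants}\label{pairs}
The remaining lower bounds perturb a base point $(\mu,p)$. Here $p$ takes values in a compact subinterval of $(0,1)$, and
\begin{equation}\label{eq:base}
\mu=(1-\alpha)\delta_0+\alpha N(0,\sigma^2),\qquad0<\alpha\le1 ,
\end{equation}
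with $\delta_0$ the point mass at zero. Bars, $A$ and expectations refer to the base point. For real $h$ with $\int h\,d\mu=0$ and $|h|\le\epsilon$, where $\epsilon$ is small and fixed, define
\[
\mu^\pm=(1\pm h)\mu,\qquad p^\pm=(1\mp\bar h)p .
\]
If $p$ takes values in a compact subinterval of $(p_L,p_U)$, then for each $\sigma$ we can take $\alpha$ and $\epsilon$ so small that both points, and all sufficiently small translates of them, belong to $\mathcal P$.

We have $f^\pm=(1\pm\bar h)f$. So the participants have the same subdensity $(1-\bar h^2)pf$ under both signs. Direct calculation gives
\begin{gather*}
\theta^+-\theta^-=2\int hKt\,d\mu,\\
u^+\mu^+-u^-\mu^-=2(Ah)\mu,\qquad(1-p^+)f^+-(1-p^-)f^-=2\bar hf .
\end{gather*}
Moreover, $u^\pm\mu^\pm\ge\mu/C$ and $(1-p^\pm)f^\pm\ge f/C$. In the children's design, let the spouse's score be independent of everything else, with a fixed distribution. Then $W$ is sufficient in that design too. Convolving with the noise in $W$, we find
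\begin{equation}\label{eq:chisq}
\chi^2(P^+,P^-)\le
\begin{cases}
C\,\E\big[\E\{h(M)\mid W\}^2\big]&\text{for children},\\[2pt]
C\,\E\big[\E\{Ah(M)\mid W\}^2\big]&\text{for siblings}.
\end{cases}
\end{equation}
Here $M\sim\mu$, and $W-M$ is independent $N(0,s^2)$ noise, with $s^2=1+4/k$ for children and $s^2=1/k$ for siblings.

Keep the case distribution fixed. If $\chi^2(P^+,P^-)\le C/N$, then the $\chi^2$-divergence between the two samples is bounded. Le Cam's two-point bound \cite[Theorem 2.2]{tsy} then shows that every estimator of $\beta$ has risk at least $C^{-1}|\int hKt\,d\mu|$ at one of the two points.

We build $h$ from $o_\xi(m)=e^{i\xi m}I(m\ne0)$. Given $W$ and $M\neq0$, the variable $M$ is normal with variance $s_\sigma^2=\sigma^2s^2/(\sigma^2+s^2)$. Hence
\begin{equation}\label{eq:invisible}
|\E\{o_\xi(M)\mid W\}|\le e^{-\xi^2s_\sigma^2/2}\le N^{-1/2}\qquad\text{for }\xi\ge\xi_N:=\sqrt{\log N}/s_\sigma .
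\end{equation}
Similarly, given $G=g$ and $M\ne0$, we have $M\sim N(\lambda g,\lambda)$, where $\lambda=\sigma^2/(1+\sigma^2)<1$.

\subsection{Lower Bound for Children}
Take $p=(p_L+p_U)/2$ and $\xi=\xi_N$. Then
\[
\int(o_\xi-\E o_\xi)Kt\,d\mu=\alpha e^{-\lambda\xi^2/2}\int_{g_0}^\infty e^{i\lambda\xi g}\phi_{\sqrt{1+\sigma^2}}(g)\,dg-\alpha\theta e^{-\sigma^2\xi^2/2}.
\]
Integration by parts shows that the modulus of the last integral is asymptotic to a positive constant times $1/\xi$. Since $\lambda<\sigma^2$, the whole expression has modulus at least $e^{-\lambda\xi^2/2}/(C\xi)$.

Let $h$ be $\epsilon/2$ times the real or imaginary part of $o_\xi-\E o_\xi$, whichever gives the larger value of $|\int hKt\,d\mu|$. By (\ref{eq:chisq}) and (\ref{eq:invisible}), $\chi^2(P^+,P^-)\le C/N$. Thus $r_N\ge N^{-\lambda/(2s_\sigma^2)-o(1)}$. As $\sigma\to\infty$, $\lambda/(2s_\sigma^2)$ tends to $1/(2s^2)=k/(2k+8)$. This completes the proof of Theorem~\ref{thm:rates}(b).\qed

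\subsection{Lower Bounds for Siblings}
\begin{Lemma}\label{lem:pole}
Let $\mu$ be as in (\ref{eq:base}). Let $p$ take values in a compact subinterval of $(0,1)$ and have limits at $\pm\infty$. Suppose that $u(z_0)=0$, with $y_0=\im z_0>0$. For every $g_0$ outside a discrete set, every small $\epsilon>0$ and all large $N$, there is a real function $h$ with $\int h\,d\mu=0$ and $|h|\le\epsilon$ such that, in the sibling design,
\[
\chi^2(P^+,P^-)\le C/N,\qquad\Big|\int hKt\,d\mu\Big|\ge C^{-1}e^{-y_0\xi_N}.
\]
\end{Lemma}

\begin{proof}
Apply (\ref{eq:strip}) to $p-p(\pm\infty)$. It shows that $u(z)\to1-p(\pm\infty)>0$ as $\re z\to\pm\infty$, uniformly in each horizontal strip. So each strip contains finitely many zeros of $u$, and none is real. Fix $y_*>0$ such that $1/u$ is bounded on $|\im z|\le y_*$. Below, all operators are extended linearly to complex functions, and integrals of products involve no conjugation.

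\emph{Step 1: the function $\psi=A^{-1}Kt$ has a pole at $z_0$.}
We have $u\psi=U$ almost everywhere, where $U=K(t-p\bar\psi)$ and $t-p\bar\psi\in L^2(f)$. Since $f\ge\alpha\phi_{\sqrt{1+\sigma^2}}$,
\[
\int\frac{|\phi(g-x-iy)|^2}{f(g)}\,dg\le C\exp\Big(y^2+\frac{x^2}{2\sigma^2+1}\Big).
\]
It follows from the Cauchy-Schwarz inequality that $U$ is entire, and that $U\phi_\sigma$ has Gaussian decay in every horizontal strip.

Put $j(g)=\phi(g-z_0)/f(g)$, which lies in $L^2(f)$, and $\zeta=A^{-1}K(pj)\in L^2(\mu)$. Neither depends on $g_0$. By adjointness,
\[
\int p\bar\psi jf=\int\psi K(pj)\,d\mu=\int\zeta Kt\,d\mu=\int t\bar\zeta f .
\]
Therefore
\[
U(z_0)=\int_{g_0}^\infty\Big\{\phi(g-z_0)-\int\phi(g-m)\zeta(m)\,d\mu(m)\Big\}\,dg .
\]
The expression in braces is entire in $g$ and integrable on $\RR$. Its Fourier transform is
\[
e^{-\omega^2/2}\Big\{e^{i\omega z_0}-\int e^{i\omega m}\zeta(m)\,d\mu(m)\Big\}.
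\]
This is not identically zero, because $e^{i\omega z_0}$ is unbounded on $\RR$ and the integral is bounded. So $U(z_0)$ is a non-constant analytic function of $g_0$, and vanishes only on a discrete set. Fix $g_0$ outside that set.

\emph{Step 2: the pole gives a slowly decaying signal.}
Let $h_\xi=A^{-1}o_\xi$. By self-adjointness,
\[
S(\xi):=\int h_\xi Kt\,d\mu=\int o_\xi\psi\,d\mu=\alpha\int e^{i\xi m}\,\frac{U(m)\phi_\sigma(m)}{u(m)}\,dm .
\]
Move the contour to a line $\im z=y_1>y_0$ that contains no zero of $u$. The residue theorem gives
\[
S(\xi)=\sum_lQ_l(\xi)e^{i\xi z_l}+O(e^{-y_1\xi}).
\]
The sum is over the finitely many poles crossed, which include $z_0$, and the $Q_l$ are non-zero polynomials. Keep the poles with the least imaginary part $y_2\le y_0$, and among them the terms of highest degree $\nu$. Then
\[
S(\xi)=\xi^\nu e^{-y_2\xi}\{\Theta(\xi)+o(1)\}\qquad(\xi\to\infty),
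\]
where $\Theta$ is a non-zero finite linear combination of functions $e^{i\xi x}$ with distinct real $x$. The average of $|\Theta|^2$ over an interval of length $\ell$ tends to a positive limit as $\ell\to\infty$, uniformly in the position of the interval. Hence, for a fixed $\ell$ and all large $N$, some $\xi\in[\xi_N,\xi_N+\ell]$ satisfies
\begin{equation}\label{eq:signal}
|S(\xi)|\ge C^{-1}e^{-y_0\xi_N}.
\end{equation}

\emph{Step 3: a pointwise bound for $h_\xi$.}
Write $h_\xi=o_\xi/u+h_*$. Then
\[
Ah_*=-K(pv),\qquad v(g)=\E\{o_\xi(M)/u(M)\mid G=g\}.
\]
The value $v(g)$ is $\Pr(M\ne0\mid G=g)$ times the integral of $e^{i\xi m}/u(m)$ against the $N(\lambda g,\lambda)$ density. Moving this contour to $\im m=y_*$ gives $\|v\|_\infty\le Ce^{-y_*\xi}$.

For $\gamma>0$, let $\mathcal B\subset L^2(\mu)$ be the Banach space of Borel functions with finite norm $\|h\|_{\mathcal B}=\sup_me^{-\gamma|m|}|h(m)|$. The conditional law of $M$ given $G$ shows that $|\bar h(g)|\le C\|h\|_{\mathcal B}\,e^{\gamma\lambda|g|}$. So $K(p\bar h)/u$ and its derivative are bounded by $C\|h\|_{\mathcal B}\,e^{\gamma\lambda|m|}$. Since $\lambda<1$, the Arzel\`a-Ascoli theorem shows that $h\mapsto K(p\bar h)/u$ is compact on $\mathcal B$.

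If $Ah=0$ in $\mathcal B$, then $h=0$ $\mu$-almost everywhere by (\ref{eq:spec}). Then $\bar h=0$, so $uh=0$ everywhere. By the Fredholm alternative, $A$ has a bounded inverse on $\mathcal B$. Consequently, for each fixed $\gamma$,
\begin{equation}\label{eq:pointwise}
|h_\xi(m)|\le C+Ce^{\gamma|m|-y_*\xi}.
\end{equation}

\emph{Step 4: truncation.}
Choose a constant $\Lambda$ so large that $\E\{e^{2|M|}I(|M|>\Lambda\xi_N)\}\le C/N$, and take $\gamma=\min(1,y_*/\Lambda)$. Let $h^\circ$ be $h_\xi I(|m|\le\Lambda\xi)$ minus its $\mu$-mean. By (\ref{eq:pointwise}), $|h^\circ|\le C$, and the truncation changes $h_\xi$ by $O(N^{-1/2})$ in $L^2(\mu)$. Moreover, $\int h_\xi\,d\mu=\int o_\xi\,d\mu=O(N^{-1/2})$, by (\ref{eq:spec}) and (\ref{eq:invisible}). Thus $\|h^\circ-h_\xi\|_{L^2(\mu)}=O(N^{-1/2})$.

Since $Ah_\xi=o_\xi$ and $\|A\|\le1$, (\ref{eq:invisible}) now gives
\[
\E\big[|\E\{Ah^\circ(M)\mid W\}|^2\big]\le C/N,\qquad\int h^\circ Kt\,d\mu=S(\xi)+O(N^{-1/2}).
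\]
By (\ref{eq:chisq}) and (\ref{eq:signal}), a small fixed multiple of the real or imaginary part of $h^\circ$ has all the required properties.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rates}(c)]
Fix $y_0>a$ and $\sigma>0$. Take $p$ from Lemma~\ref{lem:zeros}(ii), so that $u(iy_0)=0$, and take $\alpha$ and $\epsilon$ small as in Section~\ref{pairs}. Apply Lemma~\ref{lem:pole} at a non-exceptional threshold close to $g_0$, and translate the resulting pair so that this threshold moves to $g_0$. The translated pair lies in $\mathcal P$. Hence
\[
r_N\ge C^{-1}\exp\big(-y_0\sqrt{\log N}/s_\sigma\big).
\]
As $y_0\downarrow a$ and $\sigma\to\infty$, $y_0/s_\sigma$ tends to $a\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
After a translation, $\mu_0$ has the form (\ref{eq:base}) with $\alpha=1$. By (\ref{eq:strip}), $u=K(1-p_0)$ is entire of order at most two. Suppose that it has no zeros. By Hadamard's factorization theorem it is then the exponential of a polynomial. On $\RR$ it is positive and bounded away from $0$ and $\infty$, so it is constant. Completeness of the normal location family then makes $p_0$ constant almost everywhere, a contradiction.

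Thus $u$ has a zero. Its zeros are not real and occur in conjugate pairs, so one of them lies in the upper half-plane. Lemma~\ref{lem:pole} applies. The pair it produces satisfies $|d\mu^\pm/d\mu_0-1|\le\epsilon$ and $|p^\pm-p_0|\le\epsilon$, and the two-point bound finishes the proof.
\end{proof}

\end{document}
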